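# A SHORT PROOF OF THE POSTERIOR RATES FOR BAYESIAN HISTOGRAMS AND POLYGONS

Claude

*Autonomous unpublished manuscript*

We give an elementary proof of the three rate theorems of Scricciolo (2003). They concern histogram and polygon priors with Dirichlet weights and an exponentially decaying prior on the number of bins. The sampling density is either a histogram with equal bins, or is bounded away from zero and Lipschitz or twice continuously differentiable. All three rates follow from one comparison of monomials and Hölder's inequality, without tests, sieves, coverings or prior masses of neighborhoods. In the two smooth cases we assume that the Dirichlet parameters are bounded above and at least polynomially large. The original proofs use such a lower bound implicitly, and we show that the statements are false without any. One further lemma improves each rate by a factor $\sqrt{\log n}$.

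*AMS subject classifications.* Primary 62G07, 62G20.

*Key words and phrases.* Dirichlet mixture, Hellinger distance, histogram, likelihood ratio, polygon, posterior rate.

## 1. Introduction.

Let $X_1,\dots,X_n$ be independent observations from a distribution $P_0$ with Lebesgue density $f_0$ on $[0,1]$, and let $E_0$ denote expectation under their law. We study how fast the posterior of a random histogram, or of a random polygon, concentrates around $f_0$. The Hellinger distance and the $\chi^2$-divergence are given by

$$d_H^2(f,g)=\int(\sqrt f-\sqrt g)^2,\qquad \chi^2(f\|g)=\int\frac{(f-g)^2}{g},$$

with the convention $0/0=0$.

For $k\ge1$, divide $[0,1]$ into the bins $A_{1,k}=[0,1/k]$ and $A_{j,k}=((j-1)/k,j/k]$, $2\le j\le k$, with midpoints $c_{j,k}$. Let $S_{k-1}$ be the simplex of probability vectors $w=(w_1,\dots,w_k)$. The *histogram* with weights $w$ equals $kw_j$ on $A_{j,k}$. The *polygon* with weights $w$ equals $kw_j$ at $c_{j,k}$, is linear between consecutive midpoints, and is constant on $[0,c_{1,k}]$ and on $[c_{k,k},1]$. Both have the form

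$$f_{k,w}=\sum_{j=1}^k w_j\,\phi_{j,k},$$

where the $\phi_{j,k}$ are probability densities bounded by $k$. For histograms, $\phi_{j,k}=k\mathbb I_{A_{j,k}}$. For polygons with $k\ge2$, the graph of an interior $\phi_{j,k}$ is a triangle of height $k$ and base $2/k$. For $j=1$ and $j=k$, the outer half of the triangle is replaced by a rectangle of the same area.

In either case the model is the following:

(a) the number of bins $k$ is drawn with probability $\rho(k)$;

(b) given $k$, the weights $w$ have law $\mathrm{Dir}(\alpha_{1,k},\dots,\alpha_{k,k})$, with all $\alpha_{j,k}>0$;

(c) given $(k,w)$, the observations are independent with density $f_{k,w}$.

We write $\pi$ for the prior law of $(k,w)$. The quantity to be bounded is

$$Z_n(r)=\pi\big(\{(k,w):d_H(f_0,f_{k,w})\ge r\}\mid X_1,\dots,X_n\big).$$

Throughout, we assume that for some $B,\beta>0$,

$$0<\rho(k)\le Be^{-\beta k},\qquad k\ge1. \tag{1}$$

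For the two theorems on smooth densities we also assume that, for some $B_1,\beta_1,\bar a>0$, $0<a\le1$ and $b\ge0$,

$$\rho(k)\ge B_1e^{-\beta_1k},\qquad ak^{-b}\le\alpha_{j,k}\le\bar a,\qquad 1\le j\le k. \tag{2}$$

Scricciolo (2003, Theorems 1–3) obtains the rates $n^{-1/2}\log n$, $n^{-1/3}(\log n)^{5/6}$ and $n^{-3/8}(\log n)^{7/8}$. We prove all three theorems, under the same numbers. Her hypotheses imply ours, except that the lower bound on $\alpha_{j,k}$ in (2) is not printed in her Theorems 2 and 3. It enters their proofs through Lemma 6.1 of Ghosal, Ghosh and van der Vaart (2000), which assumes a bound of this kind. Proposition 2 below shows that both theorems fail if it is simply omitted.

The original proofs apply the general theory of Ghosal, Ghosh and van der Vaart (2000), as Ghosal (2001) does for Bernstein polynomials. They depend on the existence of tests for Hellinger balls, on a sieve and its entropy, on a lower bound for the marginal likelihood in terms of neighborhoods of $f_0$, and on a Dirichlet small-ball estimate. Scricciolo (2007) extends the results to Hölder densities. Walker, Lijoi and Prünster (2007) and Zhang (2006) avoid tests, but still cover the model by small sets and use the prior mass near $f_0$. Other direct arguments change the posterior, by tempering the likelihood (Bhattacharya, Pati and Yang, 2019) or by letting the prior depend on the data (Martin and Walker, 2019).

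Our proof is closest to two earlier arguments. Walker and Hjort (2001) prove consistency by bounding one power of the likelihood by its maximum and integrating the remaining power. Cover and Ordentlich (1996), in portfolio theory, compare a maximum over the simplex with a Dirichlet average, one monomial at a time. Lemma 1 is their argument, written for arbitrary Dirichlet parameters. We also use a negative moment of the likelihood ratio to control the denominator, a familiar device; see Shen and Wasserman (2001).

What we add is the observation that the monomial comparison controls both the numerator and the denominator of the posterior. Moreover, if the power split off is of order $1/\log n$, the tail of $\rho$ absorbs its cost for all $k$ at once, so the model need not be truncated.

Section 2 contains the complete proof of the three theorems, and Section 3 some final comments. The Appendix proves the counterexample and the logarithmic improvement, neither of which is needed for the theorems.

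## 2. Rates of convergence for the posterior.

For a density $f$, let $R(f)=\prod_{i=1}^n f(X_i)/f_0(X_i)$. For $0\le\theta\le1/2$,

$$E_0R(f)^{1-\theta}\le e^{-\theta n d_H^2(f_0,f)},\qquad E_0R(f)^{-1}\le e^{n\chi^2(f_0\|f)}. \tag{3}$$

Indeed, the arithmetic–geometric mean inequality gives $f^{1-\theta}f_0^\theta\le(1-2\theta)f+2\theta\sqrt{ff_0}$, and the right side integrates to $1-\theta d_H^2(f_0,f)$. Also, $\int f_0^2/f=1+\chi^2(f_0\|f)$. Both bounds follow by independence. In particular, $E_0R(f)\le1$.

**LEMMA 1.** *Let $\alpha=(\alpha_1,\dots,\alpha_k)$ have positive entries with sum $s$, and put*

$$\Lambda(\alpha)=\frac{(en)^{k+s}}{\prod_{j}\min(\alpha_j,1)}.$$

*Then, for every $w\in S_{k-1}$,*

$$R(f_{k,w})\le\Lambda(\alpha)\int R(f_{k,v})\,\mathrm{Dir}_\alpha(dv).$$

PROOF. As a function of $w$, $R(f_{k,w})$ is a homogeneous polynomial of degree $n$ with nonnegative coefficients. It is therefore enough to consider a monomial $\prod_jw_j^{n_j}$ with $\sum_jn_j=n$.

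Write $(x)_N=x(x+1)\cdots(x+N-1)$. For $x>0$ we have $(x)_0=1$, and $(x)_N\ge x(N-1)!$ if $N\ge1$. Hence

$$(\alpha_j)_{n_j}\ge\frac{\min(\alpha_j,1)\,n_j!}{n},\qquad\text{while}\qquad (s)_n\le n!\prod_{i=1}^n\Big(1+\frac si\Big)\le n!\,(en)^s.$$

The formula for Dirichlet moments now gives

$$\Lambda(\alpha)\int\prod_jv_j^{n_j}\,\mathrm{Dir}_\alpha(dv)=\Lambda(\alpha)\frac{\prod_j(\alpha_j)_{n_j}}{(s)_n}\ge\frac{\prod_jn_j!}{n!}\ge\prod_jw_j^{n_j}.$$

The last step says that a multinomial probability is at most one. $\square$

Put $\gamma=\min(\beta/2,1)$ and $C_\rho=\sum_k\rho(k)e^{\gamma k}$, which is finite by (1). Write $\Lambda_m=\Lambda(\alpha_{1,m},\dots,\alpha_{m,m})$.

**PROPOSITION 1.** *Assume (1). Let $g=f_{m,w^0}$ be any density of the model with $\chi^2(f_0\|g)<\infty$, and let $\theta=\gamma/(3\log(en))$. Then, for all $n\ge1$ and $r>0$,*

$$\big(E_0Z_n(r)\big)^3\le\frac{C_\rho\Lambda_m}{\rho(m)}\exp\big\{n\chi^2(f_0\|g)-\theta nr^2\big\}. \tag{4}$$

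PROOF. Let $\tau=(en)^3$, so that $\tau^\theta=e^\gamma$, and let

$$U=\sup_{k,w}\tau^{-k}R(f_{k,w}).$$

Lemma 1 with $\alpha=(1,\dots,1)$ gives $E_0\sup_wR(f_{k,w})\le(en)^{2k}$. Thus $E_0U\le\sum_{k\ge1}(en)^{-k}\le1$, and $E_0U^\theta\le1$ by Jensen's inequality.

Let $F=\{(k,w):d_H(f_0,f_{k,w})\ge r\}$, so that $Z_n(r)=\int_FR\,d\pi\big/\int R\,d\pi$. Since $R(f_{k,w})^\theta\le U^\theta e^{\gamma k}$, the numerator is at most $U^\theta T$, where

$$T=\int_Fe^{\gamma k}R(f_{k,w})^{1-\theta}\,d\pi(k,w).$$

By Lemma 1 again, the denominator is at least $\rho(m)R(g)/\Lambda_m$, which is almost surely positive. As $Z_n(r)\le1$,

$$Z_n(r)\le Z_n(r)^{1/3}\le\Big(\frac{\Lambda_m}{\rho(m)}\,U^\theta\,T\,R(g)^{-1}\Big)^{1/3}.$$

Hölder's inequality gives

$$\big(E_0Z_n(r)\big)^3\le\frac{\Lambda_m}{\rho(m)}\;E_0U^\theta\;E_0T\;E_0R(g)^{-1}.$$

By (3), $E_0T\le C_\rho e^{-\theta nr^2}$ and $E_0R(g)^{-1}\le e^{n\chi^2(f_0\|g)}$. $\square$

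We apply the proposition as follows. Suppose that $m=m_n$ and $g=g_n$ can be chosen so that

$$\log\frac{\Lambda_m}{\rho(m)}=O(m\log n),\qquad n\chi^2(f_0\|g)=O(m\log n). \tag{5}$$

Let $\varepsilon_n$ be of exact order $\sqrt{m/n}\,\log n$. Then $\theta n\varepsilon_n^2$ is of exact order $m\log n$. For a sufficiently large constant $M$, (4) therefore yields

$$E_0Z_n(M\varepsilon_n)\le n^{-3}\qquad\text{for all large }n. \tag{6}$$

Hence $\sum_nZ_n(M\varepsilon_n)$ has finite mean, and $Z_n(M\varepsilon_n)\to0$ almost surely.

The first condition in (5) holds whenever $m$ is fixed. Under (2) it holds for any sequence $m\le n$, because

$$\log\frac{\Lambda_m}{\rho(m)}\le m\Big\{(1+\bar a)\log(en)+\log\frac{m^b}{a}+\beta_1\Big\}-\log B_1.$$

It only remains to choose $g$.

**THEOREM 1.** *Let $\pi$ be a histogram prior satisfying (1), and let $f_0$ be a histogram with $k_0$ equal bins. Then, for all sufficiently large $M$,*

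$$Z_n\Big(M\frac{\log n}{\sqrt n}\Big)\to0\qquad P_0^\infty\text{-almost surely}.$$

PROOF. Take $m=k_0$ and $g=f_0$ in (5). $\square$

Some weights of $f_0$ may vanish here. The original statement asserts only convergence in probability.

**THEOREM 2.** *Let $\pi$ be a histogram prior satisfying (1) and (2), and let $f_0$ be Lipschitz with $\inf f_0>0$. Then, for all sufficiently large $M$,*

$$Z_n\Big(M\frac{(\log n)^{5/6}}{n^{1/3}}\Big)\to0\qquad P_0^\infty\text{-almost surely}.$$

PROOF. Let $g$ be the histogram with weights $w_j^0=P_0(A_{j,m})$. On each bin, $g$ is the average of $f_0$. Hence $g\ge\inf f_0$ and $|f_0-g|\le L/m$, where $L$ is the Lipschitz constant. It follows that $\chi^2(f_0\|g)=O(m^{-2})$. Thus (5) holds with $m=\lceil(n/\log n)^{1/3}\rceil$, and $\sqrt{m/n}\,\log n$ has the stated order. $\square$

**THEOREM 3.** *Let $\pi$ be a polygon prior satisfying (1) and (2). Let $f_0$ have bounded, continuous first and second derivatives, with $\inf f_0>0$. Then, for all sufficiently large $M$,*

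$$Z_n\Big(M\frac{(\log n)^{7/8}}{n^{3/8}}\Big)\to0\qquad P_0^\infty\text{-almost surely}.$$

PROOF. Let $g$ be the polygon with weights $w_j^0=P_0(A_{j,m})$. Again $g\ge\inf f_0$. On the two outer half-bins, of total length $1/m$, it coincides with the histogram, so $|f_0-g|\le\|f_0'\|_\infty/m$ there.

In Taylor's formula at $c_{j,m}$, the linear term integrates to zero over the bin, which gives $|mw_j^0-f_0(c_{j,m})|\le\|f_0''\|_\infty/(24m^2)$. Linear interpolation of $f_0$ between consecutive midpoints has error at most $\|f_0''\|_\infty/(8m^2)$. Hence $|f_0-g|\le\|f_0''\|_\infty/m^2$ on $[c_{1,m},c_{m,m}]$, and

$$\chi^2(f_0\|g)\le\frac1{\inf f_0}\Big(\frac{\|f_0'\|_\infty^2}{m^3}+\frac{\|f_0''\|_\infty^2}{m^4}\Big)=O(m^{-3}).$$

Thus (5) holds with $m=\lceil(n/\log n)^{1/4}\rceil$, and $\sqrt{m/n}\,\log n$ has the stated order. $\square$

REMARK 1. The posterior mean density $\hat f_n$ inherits these rates. By convexity, $d_H^2(f_0,\hat f_n)\le M^2\varepsilon_n^2+2Z_n(M\varepsilon_n)$. By (6), $\sum_nnZ_n(M\varepsilon_n)$ has finite mean. So $d_H^2(f_0,\hat f_n)=O(\varepsilon_n^2)$, both almost surely and in expectation.

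Two complements are proved in the Appendix. The first shows that an upper bound on the $\alpha_{j,k}$ alone is not enough for Theorem 2 or Theorem 3, even when the parameters come from a fixed base measure.

**PROPOSITION 2.** *Let $f_0(x)=x+1/2$ and $\rho(k)=Be^{-\beta k}$. Let $\alpha_{j,k}=\alpha_0(A_{j,k})\in(0,1]$, where $\alpha_0$ is the probability measure with*

$$\alpha_0([0,t])=\exp(e-e^{1/t}),\qquad 0<t\le1.$$

*Then, for both the histogram and the polygon prior, $Z_n(n^{-1/5}/32)\to1$ almost surely.*

The second lowers the powers of the logarithm.

**PROPOSITION 3.** *Under their respective hypotheses, Theorems 1, 2 and 3 hold with the rates $(\log n/n)^{1/2}$, $(\log n/n)^{1/3}$ and $(\log n/n)^{3/8}$.*

The second of these rates is already known in the $L_1$-distance when the Dirichlet parameters come from a base measure with a positive continuous density. See Scricciolo (2007), as stated in Proposition 1 of Scricciolo (2015).

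## 3. Concluding remarks.

Lemma 1 and Proposition 1 use only the fact that the $\phi_{j,k}$ are probability densities. They apply without change to Dirichlet mixtures of any prescribed components, such as Bernstein polynomials or normalized B-splines. The shape of the components matters only through the $\chi^2$-divergence between $f_0$ and a single mixture.

Inequality (4) involves the Dirichlet parameters only at $k=m$. Condition (2) is therefore needed only along the sequence $m_n$ used in the proof. As in the original paper, the rates are upper bounds, and we do not claim that they are optimal.

## APPENDIX

PROOF OF PROPOSITION 2. Put $\delta=n^{-1/10}$, with $n$ so large that $3\delta\le1$. Every $f_{k,w}$ is constant on $[0,1/(2k)]$, where $f_0$ has slope one. Hence

$$d_H(f_0,f_{k,w})\ge\tfrac12\|f_0-f_{k,w}\|_1\ge\frac1{32k^2}.$$

It suffices to show that the posterior probability of $\{k>1/\delta\}$ tends to zero.

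The probability that no observation falls in $[0,\delta]$ is at most $e^{-n\delta/2}$, which is summable. So, almost surely, for all large $n$ some $X_i$ with $i\le n$ lies in $[0,\delta]$. If $k>1/\delta$, then $\phi_{j,k}$ vanishes at that observation unless $j/k\le3\delta$. Since $\phi_{j,k}\le k$,

$$\prod_{i=1}^nf_{k,w}(X_i)\le k^n\sum_{j\le3k\delta}w_j.$$

Given $k$, the right side has prior mean at most $k^n\alpha_0([0,3\delta])$. The marginal likelihood is at least $\rho(1)$, because $k=1$ gives the uniform density. Using $k^n\le n!\,\gamma^{-n}e^{\gamma k}$, we get

$$\pi(k>1/\delta\mid X_1,\dots,X_n)\le\frac{C_\rho\,n!}{\rho(1)\gamma^n}\exp\big(e-e^{n^{1/10}/3}\big)\to0.\qquad\square$$

For Proposition 3 we need a bound on the maximal likelihood ratio that does not depend on $n$. Its proof uses two known devices. One is averaging a density with $f_0$, as in van de Geer (1993). The other is comparing a convex set of weights with a shrunken copy of itself, which Compton, Lugosi, Mourtada, Qian and Zhivotovskiy (2026, Theorem 2) use to bound the local Hellinger entropy of mixtures. Here the comparison is applied directly to the likelihood.

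**LEMMA 2.** *For any densities $f_0,\phi_{1,k},\dots,\phi_{k,k}$ and any $n\ge1$,*

$$E_0\sup_{w\in S_{k-1}}R(f_{k,w})^{1/8}\le2^k.$$

PROOF. For $v=(v_0,\dots,v_k)\in S_k$, put

$$q_v=v_0f_0+\sum_{j=1}^kv_j\phi_{j,k},\qquad \bar q_v=\frac{f_0+q_v}2,\qquad \omega(v)=e^{-nd_H^2(f_0,q_v)/2}.$$

Since $(\sqrt{f_0}+\sqrt{q_v})^2\le2(f_0+q_v)$,

$$\chi^2(f_0\|\bar q_v)=\int\frac{(f_0-q_v)^2}{2(f_0+q_v)}\le d_H^2(f_0,q_v).$$

By (3) and Jensen's inequality,

$$E_0R(q_v)^{1/2}\le\omega(v),\qquad E_0R(\bar q_v)^{-1/4}\le\omega(v)^{-1/2}\le\omega(v)^{-1}.$$

Let $dv$ be $k$-dimensional volume on $S_k$, and let $V=\int\omega(v)\,dv>0$. Then the two variables

$$I=\int R(q_v)^{1/2}\,dv,\qquad J=\int\omega(v)^2R(\bar q_v)^{-1/4}\,dv$$

both have mean at most $V$.

Fix $w$ and write $f=f_{k,w}$. The map $\sigma(v)=\frac12(0,w)+\frac14(1,0,\dots,0)+\frac14v$ sends $S_k$ into itself and multiplies volume by $4^{-k}$. Moreover, $q_{\sigma(v)}=(f+\bar q_v)/2\ge\sqrt{f\bar q_v}$, so

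$$R(f)^{1/8}\le R(q_{\sigma(v)})^{1/4}R(\bar q_v)^{-1/8}.$$

Multiply by $\omega(v)$, integrate, and apply the Cauchy–Schwarz inequality:

$$V\,R(f)^{1/8}\le\Big(\int R(q_{\sigma(v)})^{1/2}\,dv\Big)^{1/2}J^{1/2}\le2^k\sqrt{IJ}.$$

The right side does not depend on $w$, and $E_0\sqrt{IJ}\le V$. $\square$

PROOF OF PROPOSITION 3. The proof of Proposition 1 uses only three properties of $\tau$ and $\theta$: that $\tau^\theta=e^\gamma$, that $0<\theta\le1/2$, and that $E_0U^\theta\le1$. Take $\tau=4^8$ and $\theta=\gamma/(8\log4)<1/8$. Lemma 2 gives

$$E_0U^{1/8}\le\sum_{k\ge1}4^{-k}2^k=1,$$

and hence $E_0U^\theta\le1$. So (4) holds with this constant $\theta$. Under (5), we then obtain (6) for $\varepsilon_n$ of exact order $\sqrt{m\log n/n}$. The choices of $m$ and $g$ made in Theorems 1–3 give the three rates. $\square$
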